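\documentclass[conference,a4paper]{IEEEtran}
\onecolumn
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\dH}{d_{\mathrm H}}

\begin{document}
\title{The Identification Capacity of Finite Compound Sources Is Uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\thispagestyle{plain}
\pagestyle{plain}

\begin{abstract}
We study identification over a one-way rate-limited noiseless channel when the terminals observe i.i.d.\ samples of a compound source with finite alphabets and finitely many states. Neither terminal knows the state, and both error probabilities must vanish in every state. We prove that no algorithm approximates the identification capacity to within a fixed number of bits, even for sources with five states and rational probabilities. We also show that, already with two states, this capacity can exceed the compound common randomness (CR) capacity by an arbitrarily large factor. Both results rest on an exact characterization: the identification capacity is the largest CR rate attainable when the sender may hold a different random variable for each state. The reduction starts from the known undecidability of finite permutation tests.
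\end{abstract}

\section{Introduction}
Two terminals generate common randomness (CR) when they use correlated observations and limited communication to agree on a random variable \cite{AC}.

A principal reason for studying CR is identification \cite{AD}, where the receiver only tests whether a message of its own choice was sent. Given $nH$ bits of CR and a short tag, about $2^{2^{nH}}$ messages can be identified \cite{ADfeedback}. The CR capacity is therefore a lower bound on the identification capacity, and the two agree in several basic models. They can differ for channels with memory or growing alphabets; see \cite{GTIT,survey}.

Identification with correlated sources goes back to Ahlswede and Balakirsky \cite{AB}. Boche, Schaefer and Poor \cite{BSP} showed that the identification capacity of a correlation-assisted noisy channel, as a function of real parameters, is not Banach--Mazur computable. Identification with several receivers is studied in \cite{GTIT,BL}. Ezzine, Wiese, Deppe and Boche \cite{EWDB} introduced CR generation from compound sources, with identification as their first motivation, and gave single-letter lower and upper bounds on the compound CR capacity. This leaves open how much a compound source is worth for identification itself.

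Our main contribution is that this quantity cannot be computed. The channel is noiseless, the source has five states, and its probabilities are given exactly as rational numbers. With one state, the same model has a single-letter capacity, so the difficulty is caused by the unknown state.

The proof has two parts. The first is a coding theorem. The compound CR capacity requires one random variable that serves in every state. Identification does not, since the sender can append one tag per state. We show that this is the only possible gain. The converse must retain the encoder, because one message serves all states. We prove that every good identification code has an encoder that itself carries CR of the full rate. The second part encodes the halting problem in the resulting CR problem.

Undecidability is known for other memoryless problems, including almost entropic vectors \cite{Yashfe}, Gaussian networks \cite{Wydaeghe} and quantum capacity \cite{Xiao}. Results for relay and interference channels are surveyed in \cite{Wydaeghe}. Our reduction is closest to that of Xiao \cite{Xiao}. It starts from the same permutation tests \cite{BCLV,BCV}, and Lemma~\ref{lem:perm} adapts the method used there to recover a permutation from sampled entropies. Our use of random pads follows \cite{EEL}. The converse uses soft covering \cite{HV} and the trace argument of Arora, Barak and Steurer \cite{ABS}. Its main new tool is Lemma~\ref{lem:dec}, which decomposes a distribution into pieces with short descriptions. Unlike in \cite{Austin}, the pieces need not be close to products. The regularization in its proof is related to that of Lasry and Lions \cite{LL}.

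\textit{Outline:} Section~\ref{sec:model} gives the model and the results. Section~\ref{sec:unc} deduces uncomputability from the coding theorem, which is proved in Sections~\ref{sec:lower} and~\ref{sec:upper}. Section~\ref{sec:cor} compares identification with compound CR generation, and Section~\ref{sec:concl} concludes. Two technical proofs are in the appendices.

\textit{Notation:} Logarithms are to base 2, $h$ is the binary entropy, and $\dH$ is the Hamming distance. We write $U-X-Y$ for a Markov chain. Auxiliary symbols and constants are local to each section. We use two standard facts about random strings of length $n$ over $q$ letters. By Fano's inequality, $\E\dH(Z,Z')\le xn$ with $x\le1/2$ implies $H(Z|Z')\le n(h(x)+x\log q)$. By Marton's inequality \cite{Marton}, if $P$ is a product distribution and $D(Q\|P)\le\rho n$, then $P$ and $Q$ have a coupling with $\E\dH\le n\sqrt\rho$. By concavity, this also holds on average for conditional distributions.

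\section{System Model, Definitions and Main Result}\label{sec:model}
\subsection{System Model}
The resources are those of \cite{EWDB}. A compound source is a family $\{P_{XY_s}\}_{s\in\mc S}$ on finite alphabets $\mc X,\mc Y$, where $\mc S$ is finite and $P_X$ does not depend on $s$. Terminal $A$ observes $X^n$ and Terminal $B$ observes $Y_s^n$. The pairs are i.i.d., and the state is fixed but unknown to both terminals. Terminal $A$ sends $\lfloor nR\rfloor$ bits to Terminal $B$, where $R>0$.

\begin{definition}
An $(n,N,\lambda)$ identification code consists of functions $f_i:\mc X^n\to\{0,1\}^{\lfloor nR\rfloor}$ and sets $\mc D_i$, $1\le i\le N$, such that for all $s\in\mc S$ and $i\ne j$,
\[
\PP[(f_i(X^n),Y_s^n)\notin\mc D_i]\le\lambda,\qquad
\PP[(f_i(X^n),Y_s^n)\in\mc D_j]\le\lambda .
\]
\end{definition}

\subsection{Achievable Rate and Capacity}
\begin{definition}
The identification capacity $C_{ID}(R)$ is the supremum of all $H$ such that, for all $\lambda,\delta>0$ and large $n$, there is an $(n,N,\lambda)$ code with $\log\log N>n(H-\delta)$.
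\end{definition}

\begin{definition}\label{def:scr}
The statewise CR capacity $C_{SCR}(R)$ is the supremum of all $H$ for which there is a constant $c$ with the following property. For all $\alpha,\delta>0$ and large $n$, there are one message $M=f(X^n)$ of $\lfloor nR\rfloor$ bits, variables $K_s=\Phi_s(X^n)$ with at most $2^{cn}$ values, and functions $\Psi_s$ such that
\[
\PP[K_s\ne\Psi_s(M,Y_s^n)]\le\alpha,\qquad H(K_s)>n(H-\delta)\qquad\text{for all }s\in\mc S.
\]
\end{definition}
Requiring $\Phi_s$ and $\Psi_s$ to be independent of $s$ gives the compound CR capacity $C_{CCR}(R)$ of \cite{EWDB}.

\subsection{Main Result}
\begin{theorem}\label{thm:unc}
Consider inputs consisting of a positive integer $R$ and a compound source with five states, rational probabilities and finite alphabets of arbitrary size. For no constant $e$ is there an algorithm that always returns $C_{ID}(R)$ with additive error at most $e$. Nor is there an algorithm that always lists upper bounds with infimum $C_{ID}(R)$.
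\end{theorem}

The second assertion excludes every effectively given formula that maximizes a continuous information expression, subject to closed information constraints, over auxiliary variables of computably bounded size. There is nevertheless an exact characterization.

\begin{theorem}\label{thm:cap}
For every compound source with finite alphabets and finitely many states, and every $R>0$,
\[
C_{ID}(R)=C_{SCR}(R)=C^*(R):=\sup\ \frac1n\min_{s\in\mc S}I(U_s;M,X^n).
\]
The supremum is over $n$, functions $M$ of $X^n$, and finite-valued $U_s$ with $U_s-(M,X^n)-Y_s^n$ and
\begin{equation}\label{eq:cost}
H(M)+\sum_{s\in\mc S}I(U_s;X^n|M,Y_s^n)<nR .
\end{equation}
\end{theorem}

Let $\overline C(R)=\min_s\max\{I(U;X):U-X-Y_s,\ I(U;X|Y_s)\le R\}$ be the upper bound of \cite{EWDB}.

\begin{corollary}\label{cor}
We have $\max\{C_{CCR}(R),\overline C(R)/|\mc S|\}\le C_{ID}(R)\le\overline C(R)$. Moreover, let $X$ consist of $m\ge2$ independent uniform bits, and let $Y_s$ be bit $s$ of $X$, erased with probability $p\in(0,1)$. For $R\le p$,
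\[
C_{CCR}(R)\le\frac{mR}{m-1+p},\qquad C_{ID}(R)=R+\frac{(1-p)R}{mp},\qquad \overline C(R)=\frac Rp .
\]
Thus $C_{ID}/C_{CCR}\to\infty$ and $\overline C/C_{ID}\to m$ as $p\to0$.
\end{corollary}

\begin{remark}
Theorems~\ref{thm:unc} and~\ref{thm:cap} also hold if Terminal $A$ has unlimited private randomness. In that case $f_i$, $f$, $\Phi_s$ and the variable $M$ in \eqref{eq:cost} may depend on it. The proofs are the same.
\end{remark}

\begin{remark}
In contrast, a standard single-letterization (compare \cite{LCV}) determines $C_{CCR}$. Let $J$ be a uniform time index and $U=(K,X^{J-1},J)$. Then $H(K)=nI(U;X_J)$ and $I(K;Y_s^n)\le nI(U;Y_{s,J})$ for all $s$. By Fano's inequality, the lower bound of \cite{EWDB} is tight.
\end{remark}

\section{Proof of Theorem \ref{thm:unc}}\label{sec:unc}
By Theorem~\ref{thm:cap}, we may work with $C_{SCR}$.

\subsection{Permutation Tests}
A finite action $\pi$ assigns a permutation $\pi_g$ of $\{1,\dots,n\}$ to each of finitely many generators $g$. It thereby assigns a permutation $\pi_w$ to each word $w$ in the generators and their inverses. A test consists of finitely many words and a rational distribution on Boolean functions. It draws a uniform point and one of these functions, and applies the function to the bits recording which words fix the point. Let $\mathrm{rej}(\pi)$ be the probability of the output $0$.

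\begin{theorem}[\cite{BCLV,BCV}; stated in this form in {\cite[Proposition 2]{Xiao}}]\label{thm:bcv}
From a Turing machine one can compute a test and a rational $\gamma>0$ with the following properties. If the machine halts on empty input, some finite action has $\mathrm{rej}(\pi)=0$. Otherwise every finite action has $\mathrm{rej}(\pi)\ge\gamma$.
\end{theorem}

Let $\alpha_Q(\pi)$ be the fraction of points fixed by every word in $Q$. Expanding the Boolean functions as multilinear polynomials and clearing denominators gives
\begin{equation}\label{eq:rej}
\mathrm{rej}(\pi)=c_0+c_1\sum_l\epsilon_l\,(1-\alpha_{Q_l}(\pi)).
\end{equation}
Here $c_0$ and $c_1>0$ are rational, $\epsilon_l=\pm1$, and the $Q_l$ are finitely many sets of nonempty words, possibly repeated.

\subsection{Three Conditional Entropies}
For each $l$, each $w\in Q_l$ and each letter of $w$, introduce a new index and assign it to the generator of that letter. Add unused indices until each generator has at least two. Number all indices $j=1,2,\dots$. Consider binary vectors with a \emph{block} of $j+1$ positions for each index $j$ and one extra position for each generator. Let $d$ be their length and $p_j(a)$ the parity of block $j$ of $a$. The blocks assigned to $g$ and the extra position of $g$ form the \emph{bundle} of $g$. Sums of bits are taken modulo 2.

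We define three channels from $(A,B)\in\mathbb F_2^d\times\mathbb F_2^d$ to pairs $(E_c,F_c)$.
\begin{enumerate}
\item Each of the $2d$ positions is selected independently with probability $1/2$. The variable $E_1$ lists the selected positions. The variable $F_1$ lists their bits, each flipped independently with probability $1/4$.
\item The variable $E_2$ lists, for each $j$, the sum of $p_j(A)$ and the extra bit of $A$ in the same bundle. The variable $F_2$ is the same function of $B$.
\item Fix $l$ and $w\in Q_l$. Let $j_1,\dots,j_r$ be the indices of the letters of $w$, in the order in which they act. Put $(\mathrm{in}_k,\mathrm{out}_k)=(p_{j_k}(A),p_{j_k}(B))$, with the entries exchanged if the letter is an inverse. Include the sums $\mathrm{out}_k+\mathrm{in}_{k+1}$, $k<r$, in $E_3$. Write $I_{l,w}=\mathrm{in}_1$ and $I'_{l,w}=\mathrm{out}_r$, and let
\[
D_l=\sum_{w\in Q_l}(I_{l,w}+I'_{l,w}).
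\]
Include independent Bernoulli$(\rho)$ bits $S_l$ in $E_3$. If $\epsilon_l=1$, include $S_lD_l$ in $F_3$. If $\epsilon_l=-1$, include $S_lD_l$ in $E_3$ and $(I_{l,w})_{w\in Q_l}$ in $F_3$.
\end{enumerate}

A \emph{signed permutation} $\sigma$ of $\mathbb F_2^{nd}$ permutes the positions and adds a constant. Let $H_c(\sigma)=H(F_c^n|E_c^n)$ when $A^n$ is uniform and $B^n=\sigma A^n$. This does not depend on the constant. We call $\sigma$ \emph{aligned} with $\pi$ if, for all $g$ and $v$, it maps the bundle of $g$ at time $v$ onto that at time $\pi_g(v)$, taking each block $j$ onto block $j$.

Put $\kappa=1-h(3/8)$, $\tau_1=d(1-\kappa/4)$ and $\tau_2=0$. For aligned $\sigma$ we have $H_1(\sigma)=n\tau_1$ and $H_2(\sigma)=0$.

To find $H_3(\sigma)$, condition on all sums $\mathrm{out}_k+\mathrm{in}_{k+1}$. The strings $I_{l,w}^n$ remain independent and uniform, and, up to a known constant,
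\[
D_l(v)=\sum_{w\in Q_l}\big(I_{l,w}(v)+I_{l,w}(\pi_w^{-1}v)\big).
\]
This bit is constant if every word in $Q_l$ fixes $v$, and uniform otherwise. It shares variables with at most $2|Q_l|$ other bits $D_l(v')$. Selected bits without a selected neighbor are independent. Hence the conditional entropy of the selected bits is within $2|Q_l|\rho^2n$ of $\rho n(1-\alpha_{Q_l})$. Let $c_2=\sum_{l:\epsilon_l=-1}|Q_l|$, and choose a rational $\rho\in(0,1)$ with $2\rho\sum_l|Q_l|\le\gamma/(4c_1)$. By \eqref{eq:rej},
\begin{equation}\label{eq:H3}
\Big|\frac{H_3(\sigma)}n-c_2-\frac\rho{c_1}(\mathrm{rej}(\pi)-c_0)\Big|\le\frac{\rho\gamma}{4c_1}.
\end{equation}
Set $\tau_3=c_2+(\rho/c_1)(\gamma/4-c_0)$.

Now let $A^n,B^n$ be independent and uniform. A \emph{$\delta$-solution} of length $n$ is a finite-valued $U$, independent of the channel outputs given $(A^n,B^n)$, with
\[
I(U;A^n)\le\delta n,\qquad H(A^n|B^n,U)\le\delta n,\qquad
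H(F_c^n|E_c^n,U)\le n(\tau_c+\delta)\quad(c=1,2,3).
\]
The next lemma is proved in Appendix~\ref{app:perm}.

\begin{lemma}\label{lem:perm}
For every $d$ and $\varepsilon>0$ there is $\delta>0$ with the following property. Every $\delta$-solution $U$, of any length $n$, is a function of some $U'$, also independent of the channel outputs given $(A^n,B^n)$, such that
\[
I(U';A^n)\le\varepsilon n,\qquad \E\dH(B^n,\sigma_{U'}A^n)\le\varepsilon n
\]
for suitable signed permutations $\sigma_{u'}$.
\end{lemma}

\begin{lemma}\label{lem:sol}
If the machine halts, then $U=B^n+\sigma A^n$ is a $0$-solution for some $n$ and some permutation $\sigma$ of the positions. Otherwise, for some $\delta>0$, there is no $\delta$-solution of any length.
\end{lemma}
\begin{proof}
For the first claim, take $\sigma$ aligned with an action that is never rejected.

For the second, suppose that there are $\delta$-solutions with $\delta\to0$. Write $o(n)$ for $n$ times a quantity tending to zero with $\delta$. Apply Lemma~\ref{lem:perm}, and then Marton's inequality conditionally on $U'$. This couples $(A^n,B^n)$, at expected distance $o(n)$, with a pair $(A_*^n,\sigma_{U'}A_*^n)$ in which $A_*^n$ is uniform given $U'$. Couple the channel outputs to agree wherever the inputs do. Fano's inequality gives
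\begin{equation}\label{eq:ideal}
\E H_c(\sigma_{U'})\le H(F_c^n|E_c^n,U')+o(n)\le n\tau_c+o(n).
\end{equation}

We claim that any $\sigma$ can be made aligned by changing it at $O_d(H_2(\sigma))$ positions. Identify the positions of $B^n$ with those of $A^n$ through $\sigma$. The linear forms in $E_2^n$ and $F_2^n$ span binary codes $\mc C_A$ and $\mc C_B$ of equal dimension, and
\[
H_2(\sigma)=\dim\mc C_B-\dim(\mc C_A\cap\mc C_B).
\]
Each code is a direct sum of codes supported on its bundles. Call a bundle bad if its code is not contained in the code of the other side. Bad $B$-bundles that meet pairwise disjoint sets of $A$-bundles supply vectors that are independent modulo $\mc C_A$. A greedy choice therefore shows that at most $d^2H_2(\sigma)$ of the $B$-bundles are bad. The same holds for the $A$-bundles.

Suppose an $A$-bundle and a $B$-bundle intersect and neither is bad. Then both of their codes are closed under restriction to the intersection. The code of a bundle is spanned by the indicators of one block together with the extra position. These words have minimal support, share a position and cover the bundle. Hence the two bundles coincide, and so do their codes. The classes of positions on which all codewords agree are the blocks and the extra position. Since all blocks have different sizes, each block $j$ is mapped onto a block $j$. Completing the resulting partial permutation for each generator proves the claim.

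By \eqref{eq:ideal} with $c=2$, we can align the $\sigma_{U'}$ with $o(n)$ changes on average. By Fano's inequality this changes $\E H_3$ by $o(n)$. Then \eqref{eq:ideal} and \eqref{eq:H3} give an action with $\mathrm{rej}(\pi)\le\gamma/2+o(1)$. By Theorem~\ref{thm:bcv}, the machine halts.
\end{proof}

\subsection{The Compound Source}
We may assume $\tau_3\ge0$, since otherwise Lemma~\ref{lem:sol} shows that the machine does not halt. Let $b,L$ be positive integers. Compute integers $t_c$ with $b\tau_c<t_c\le b\tau_c+3$, and put
\[
R=bd+t_1+t_2+t_3+1.
\]
Let $V=(A^b,B^b,Z,T)$, where $Z=(Z_1,Z_2,Z_3)$, $T=(T_1,T_2,T_3)$, and all components are independent uniform binary strings. The pad $T_c$ has $t_c$ bits. We encode $F_c^b$ as a binary string of fixed length and give $Z_c$ that length. Each state has an observation $O_s$ and a demand $G_s$:
\[
\begin{array}{c|c|c}
s&O_s&G_s\\\hline
1,2,3&(E_s^b,\ F_s^b+Z_s,\ T_s)&Z_s\\
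4&(A^b,Z)&(B^b,T)\\
5&B^b&A^b
\end{array}
\]
Let $\Theta_s$ be a table with one uniform $L$-bit entry for each possible value of $G_s$. All entries of all tables are independent of each other, of $V$ and of the channel noise. Let $\Gamma_s$ be the entry of $\Theta_s$ at $G_s$. One letter of the source is
\[
X=(V,\Gamma_1,\dots,\Gamma_5),\qquad Y_s=(O_s,\Theta_s).
\]
Its probabilities are rational. In the rest of this section, these symbols denote strings of $n$ source letters.

\begin{lemma}\label{lem:gap}
If the machine halts, then $C_{SCR}(R)\ge L$ for all $b,L$. Otherwise, for every $e_0$ there are $b,L$ with $C_{SCR}(R)<L-e_0$.
\end{lemma}
\begin{proof}
Suppose the machine halts. Apply the permutation of Lemma~\ref{lem:sol} to consecutive segments, and send $U=B+\sigma A$. Boundedly many leftover letters are sent uncoded. We have
\[
H(Z_c|E_c,F_c+Z_c,U)=H(F_c|E_c,U)\le nb\tau_c+O(1).
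\]
By the Slepian--Wolf theorem, a hash of $Z_c$ with $nt_c$ bits suffices to recover $Z_c$ from the conditioning variables. Send the sum of this hash and $T_c$, for $c=1,2,3$. In every state, Terminal $B$ recovers $G_s$ with probability tending to one. It then reads $K_s=\Gamma_s$ from its tables.

Suppose the machine does not halt. Take $\delta$ from Lemma~\ref{lem:sol} and fix $b>9/\delta$. Assume $C_{SCR}(R)\ge L-e_0$ for a large $L$. By Fano's inequality, some protocol has
\[
H(K_s)\ge n(L-e_0-1),\qquad H(K_s|M,Y_s)\le n/2\qquad\text{for all }s.
\]

We first show that Terminal $B$ nearly learns its demand. Given $(V,\Gamma_s)$, the string $Y_s$ is independent of everything at Terminal $A$. Hence $H(K_s|V,\Gamma_s)\le H(K_s|Y_s)\le n(R+1)$, and
\[
H(\Gamma_s|K_s)=nL+H(K_s|\Gamma_s)-H(K_s)\le ne_1
\]
with $e_1$ independent of $L$. Let $q$ be the size of the demand alphabet. Let $G'_s$ be a conditionally independent copy of $G_s$ given $(K_s,\Theta_s)$, and let $\Gamma'_s$ be the entries it selects. Then $(K_s,\Gamma'_s)$ has the law of $(K_s,\Gamma_s)$. The tables are determined by $G_s,G'_s,\Gamma_s,\Gamma'_s$ and the other $(q-1)n-\dH(G_s,G'_s)$ entries. The entries not selected by $G_s$ are independent of everything at Terminal $A$. Therefore
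\[
L(q-1)n\le H(\Theta_s|K_s)\le2n\log q+2ne_1+L\big((q-1)n-\E\dH(G_s,G'_s)\big).
\]
Thus $\E\dH(G_s,G'_s)\le2n(\log q+e_1)/L$. For large $L$ this gives $H(G_s|K_s,\Theta_s)\le H(G_s|G'_s)\le n/2$.

Put $U=(M,\Theta_1,\dots,\Theta_5)$. Since the tables are independent of $V$, we obtain
\[
I(U;V)\le nR,\qquad H(G_s|O_s,U)\le n\quad\text{for all }s.
\]
State 4 gives $I(U;B,T|A,Z)\ge n(R-2)$, and so $I(U;A,Z)\le2n$. State 5 gives $H(A|B,U)\le n$. Consequently,
\[
H(B|A,U)=H(B|U)+H(A|B,U)-H(A|U)\le3n,\qquad I(Z;A,B,U)\le5n .
\]
For $c=1,2,3$, state $c$ gives
\begin{align*}
n(t_c+1)&\ge H(Z_c|E_c,F_c+Z_c,U)\\
&=H(F_c,Z_c|E_c,U)-H(F_c+Z_c|E_c,U)\\
&\ge H(F_c|E_c,U)-I(Z_c;A,B,U).
\end{align*}
Hence $H(F_c|E_c,U)\le n(b\tau_c+9)$. So $U$ is a $(9/b)$-solution of length $nb$, a contradiction.
\end{proof}

Suppose an algorithm approximates $C_{ID}(R)$ with error at most $e$. Run it on the sources for all pairs $(b,L)$, and stop when an output is below $L-e$. By Lemma~\ref{lem:gap} with $e_0=2e$, this happens exactly when the machine does not halt. Running the machine in parallel decides the halting problem. Given an algorithm that lists upper bounds with infimum $C_{ID}(R)$, we instead stop when one of them is below $L$. Theorem~\ref{thm:unc} follows.

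\section{Proof of the Lower Bound in Theorem \ref{thm:cap}}\label{sec:lower}
We use the scheme of Ahlswede and Csisz\'ar \cite{AC} in the following form; see also \cite[Section III]{EWDB}. Let $U-X'-Y'$ be finite-valued and let $\varepsilon>0$. From $\ell$ samples and $\ell(I(U;X'|Y')+\varepsilon)$ bits of communication, the terminals can agree, with error tending to zero, on a function $K$ of $X'^{\ell}$. One value of $K$ has probability tending to zero, and every other value has probability at most $2^{-\ell(I(U;X')-\varepsilon)}$.

Fix a tuple satisfying \eqref{eq:cost} with value $H>0$, and take $\ell$ blocks of length $n$. Terminal $A$ describes $M^\ell$ with $\ell(H(M)+\varepsilon)$ bits. For each $s$ it then runs the scheme with $X'=(M,X^n)$, $Y'=(M,Y_s^n)$ and $U=U_s$, obtaining $K_s$. For small $\varepsilon$ the total rate is below $R$. Thus $C_{SCR}\ge C^*$.

For identification, give each message $i$ an independent uniformly random function $t_i$ from the key values to $\{1,\dots,q\}$. Put $x=q^{-2}2^{\ell(nH-\varepsilon)}$. For fixed $s$ and $i\ne j$, consider the probability of the nonexceptional values of $K_s$ on which $t_i=t_j$. By Hoeffding's inequality, it exceeds $2/q$ with probability at most $e^{-2x}$. By the union bound, there are $\lfloor2^x\rfloor$ functions for which this never happens, once $\ell$ is large.

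To send $i$, Terminal $A$ appends all tags $t_i(K_s)$ and its first $\lceil\sqrt\ell\rceil$ source letters. This costs $o(\ell)$ bits. We may assume that different states have different laws, so Terminal $B$ can find the state with vanishing error. It recovers the corresponding key and checks its tag. Both error probabilities are at most $2/q+o(1)$. Since $q$ is arbitrary, $C_{ID}\ge C^*$.

\section{Proof of the Upper Bound in Theorem \ref{thm:cap}}\label{sec:upper}
If the left side of \eqref{eq:cost} is at most $n(R+\varepsilon)$, we can append unused source letters to reach length $\lfloor n(1+\varepsilon/R)\rfloor+1$, where \eqref{eq:cost} holds. It therefore suffices to satisfy the constraint up to $\varepsilon n$ for arbitrary $\varepsilon>0$. Taking $U_s=K_s$ and using Fano's inequality gives $C_{SCR}\le C^*$. For identification we need the following result.

\begin{proposition}\label{prop}
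Let $W$ be a channel with finite alphabets and let $\eta\in(0,1)$. There is $\lambda>0$ such that the following holds for all large $n$. Suppose $\mu_1,\dots,\mu_N$ are input distributions and $\mc D_1,\dots,\mc D_N$ are sets with
\[
\mu_iW^n(\mc D_i)\ge1-\lambda,\qquad \mu_iW^n(\mc D_j)\le\lambda\quad(i\ne j).
\]
Then for some $i$, with input $X^n\sim\mu_i$ and output $Y^n$, there is a finite-valued $U$ such that
\[
U-X^n-Y^n,\qquad I(U;X^n|Y^n)\le\eta n,\qquad I(U;X^n)\ge\log\log N-\eta n .
\]
\end{proposition}

Take an $(n,N,\lambda)$ code of positive rate, with $\lambda$ small and $n$ large. In state $s$, the map from $(f_i(X^n),X^n)$ to $(f_i(X^n),Y_s^n)$ consists of $n'=n+\lfloor nR\rfloor$ uses of one channel. This channel acts as $P_{Y_s|X}$ on $\mc X$ and as the identity on two additional letters. Call $i$ bad for $s$ if, with $M=f_i(X^n)$, there is no $U_s-(M,X^n)-Y_s^n$ satisfying
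\[
I(U_s;X^n|M,Y_s^n)\le\eta n',\qquad I(U_s;M,X^n)\ge\log\log(N/|\mc S|)-\eta n'.
\]
By Proposition~\ref{prop}, fewer than $N/|\mc S|$ messages are bad for each $s$. Some message is therefore bad for no state. Letting $n\to\infty$ and $\eta\to0$ gives $C_{ID}\le C^*$.

It remains to prove the proposition. We use the following lemma, proved in Appendix~\ref{app:dec}.

\begin{lemma}\label{lem:dec}
For every finite alphabet $\mc Z$ and $\rho>0$ there is $C$ such that, for all large $n$, there is a set $\mc Q_n$ of at most $2^{n^C}$ strictly positive distributions on $\mc Z^n$ with the following property. Let $X$ be finite-valued, and let $Z\in\mc Z^n$ have independent letters given $X$. Then there are a finite-valued $U$ with $U-Z-X$ and distributions $q_u\in\mc Q_n$ such that
\[
I(U;Z|X)\le\rho n,\qquad \E D(P_{Z|U}\|q_U)\le\rho n .
\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop}]
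We omit the superscript $n$ from strings. Put
\[
k=\log\log N-\eta n/2,\qquad c=1+\log|\mc Y|,\qquad \alpha=\frac\eta{10c},\qquad\lambda=\frac\alpha3.
\]
The output laws have pairwise $L^1$ distance at least one, so $N\le3^{|\mc Y|^n}$ and $k\le cn$. We may assume $k\ge\eta n/2$, since otherwise a constant $U$ works.

\emph{Step 1: An intermediate output.}
Let $\mc Z$ be the disjoint union of $\mc X$ and $\mc Y$, and put $\varphi(x)=h(x)+x\log|\mc Z|$. Choose $\delta,\rho_0\in(0,\eta/4)$ with $\varphi(\delta)+\varphi(\sqrt{\rho_0})\le\eta$. Independently at each time, let $Z_t=X_t$ with probability $\delta$ and $Z_t=Y_t$ otherwise. Then $X-Z-Y$. The channel $T$ from $Z$ to $Y$ is memoryless, and $H(Z|Y)\le n\varphi(\delta)$.

It suffices to find $i$ and $U-Z-X$ with
\begin{equation}\label{eq:good}
I(U;Z|X)\le\rho_0n,\qquad I(U;Z)\ge k-\eta n/4 .
\end{equation}
Indeed, then $I(U;X)\ge\log\log N-\eta n$. By Marton's inequality, we can couple $Z$ at expected distance $n\sqrt{\rho_0}$ with a string $Z'$ that has law $P_{Z|X}$ given $(U,X)$. Let $Y'$ be the output of $T$ on $Z'$. Then $U-X-Y'$ and
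\[
I(U;Y')\ge I(U;Z)-H(Z|Y')\ge I(U;X)-\eta n,
\]
as required. Assume from now on that \eqref{eq:good} fails for all $i$ and $U$.

Given $X_t=x$, the support graph of $(Z_t,Y_t)$ is connected, because $Z_t=x$ is compatible with every possible output. A finite pair with connected support has a strong data processing constant below one, and the constant of a product is the maximum of those of its factors \cite{AG}. Hence there is $\kappa<1$, depending only on $W$ and $\delta$, such that every function $K$ of $Z$ satisfies $I(K;Y|X)\le\kappa H(K|X)$. In particular,
\begin{equation}\label{eq:sdpi}
H(K|X)\le H(K|Y)/(1-\kappa).
\end{equation}
Choose $\beta\in(0,1/4)$ with $2\beta+\varphi(\sqrt\beta)\le(1-\kappa)\rho_0/2$, and put $r=\lceil3\beta^{-1}\log|\mc Z|\rceil$. Finally choose $\rho>0$ with $\rho^2\le\rho_0/2$, $4\rho\le\alpha$ and $(4r+3)\rho<\eta/2$.

\emph{Step 2: A dominating distribution with a short description.}
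Fix $i$ and apply Lemma~\ref{lem:dec} with $\rho^2$. Let $\imath(u;z)=\log(P(z|u)/P(z))$ and
\[
\mc G=\{(u,z):\imath(u;z)\le k,\ P(z|u)\le2^{\rho n}q_u(z)\}.
\]
The negative part of a log-likelihood ratio has mean at most one under the law in the numerator. By Markov's inequality, the second condition therefore fails with probability at most $2\rho$.

Put $\nu'(z)=\PP[Z=z,(U,Z)\in\mc G]$. Draw $\ell=\lceil2^{k+\rho n}\rceil$ independent samples $u_1,\dots,u_\ell$ of $U$, and set
\[
\nu''(z)=\frac1\ell\sum_{j}P(z|u_j)\mathbf 1_{\mc G}(u_j,z),\qquad \nu=\frac1\ell\sum_jq_{u_j}.
\]
The variable $\nu''(z)$ has mean $\nu'(z)$ and variance at most $2^kP(z)^2/\ell$. Fix samples with $\|\nu'-\nu''\|_1\le2^{-\rho n/2}$. Let $\mc E$ be the event that $(U,Z)\in\mc G$ and $\nu'(Z)\le2\nu''(Z)$. For large $n$,
\begin{equation}\label{eq:dom}
\PP[\imath(U;Z)\le k,\ \mc E^c]\le3\rho,\qquad \PP[Z=z,\mc E]\le2^{\rho n+1}\nu(z).
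\end{equation}
The distribution $\nu$ can be described with at most $2^{k+2\rho n}$ bits.

\emph{Step 3: Removing the decodable cells.}
Let $\bar T(z|y)$ be the posterior for the prior $\nu$ and the channel $T$, and put $G(z,z')=\sum_yT(y|z)\bar T(z'|y)$. Let $k'=k+2\rho n$. A \emph{cell} is a nonempty set $\mc C\subset\mc Z^n$ with
\[
\nu(\mc C)\le2^{-k'},\qquad G(z,\mc C)\ge2^{-\beta n}\quad\text{for all }z\in\mc C.
\]
Choose a maximal disjoint family $\mc C_1,\mc C_2,\dots$ of cells, depending only on $\nu$. Let $\mc C_0$ be the complement of their union, and let $K$ be the index of the set containing $Z$.

For $z\in\mc C_j$, $j\ge1$, put $T'(y|z)=T(y|z)\bar T(\mc C_j|y)/G(z,\mc C_j)$. On $\mc C_0$ put $T'=T$. For $z$ in a cell $\mc C_j$,
\[
D(T'(\cdot|z)\|T(\cdot|z))+\sum_yT'(y|z)\log\frac1{\bar T(\mc C_j|y)}=-\log G(z,\mc C_j)\le\beta n .
\]
Both terms are nonnegative. The second shows that the output $Y'$ of $T'$ satisfies $H(K|Y')\le\beta n+1$. By the first and Marton's inequality, $H(K|Y)\le\beta n+1+n\varphi(\sqrt\beta)$. Now \eqref{eq:sdpi} gives $I(U,K;Z|X)\le\rho_0n$. Since \eqref{eq:good} fails, $I(U,K;Z)<k-\eta n/4$.

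The information density of $(U,K)$ and $Z$ is at least $\imath(U;Z)$. It also equals $-\log P(K)+\log(P(U|Z)/P(U|K))$. Hence
\[
\E\max\{\imath(U;Z),-\log P(K)\}\le k-\eta n/4+1 .
\]
By Markov's inequality, this maximum is at most $k$ with probability at least $2\alpha$. At most $2^k$ cells have probability at least $2^{-k}$. By \eqref{eq:dom}, the probability that $\mc E$ occurs and $Z$ lies in one of them is at most $2^{1-\rho n}$. It follows that $\PP[\mc E,K=0]\ge\alpha$.

Thus the law of $Z$ under message $i$ dominates a measure $g_i\nu$ of mass between $\alpha$ and $1$, where $g_i$ is supported on $\mc C_0$ and $0\le g_i\le2^{\rho n+1}$. In particular, $\|g_i\|_2^2\le2^{\rho n+1}$. Norms of functions are taken with respect to $\nu$.

\emph{Step 4: Few large eigenvalues remain.}
The operator $G$ is a positive semidefinite contraction on $L^2(\nu)$. Let $G_0$ be its compression to $\mc C_0$. Suppose $\mc A\subset\mc C_0$ and $\nu(\mc A)\le2^{-k'}$. No subset of $\mc A$ is a cell. Removing points one at a time, we can therefore order $\mc A$ so that
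\[
G(z,\{z'\in\mc A:z'\ge z\})<2^{-\beta n}\qquad(z\in\mc A).
\]
This triangular part of $G$ has norm at most $2^{-\beta n}$ on $L^\infty$ and at most one on $L^1$. Its norm on $L^2$ is thus at most $2^{-\beta n/2}$. Its sum with its adjoint dominates $G$ entrywise on $\mc A$. For $g$ supported on $\mc A$ we get
\[
\|Gg\|_2^2\le\langle g,Gg\rangle\le2^{1-\beta n/2}\|g\|_2^2\le\theta^2\|g\|_2^2,\qquad\theta=2^{-\beta n/5}.
\]
Let $g\ge0$ be supported on $\mc C_0$ with $\|g\|_1\le1$. Splitting $g$ according to whether $g>2^{k'}$ gives
\[
\|G_0g\|_2\le2^{k'/2}+\theta\|g\|_2 .
\]
The function $G_0g$ satisfies the same hypotheses. Iterate $r$ times, starting from $e_z=\mathbf 1_{\{z\}}/\nu(z)$. This yields
\[
\operatorname{tr}G_0^{2r}=\sum_{z\in\mc C_0}\nu(z)\|G_0^re_z\|_2^2\le8\cdot2^{k'}+2\theta^{2r}|\mc Z|^n\le10\cdot2^{k'} .
\]
So the eigenvectors with eigenvalue above $2^{-2\rho n}$ span a space of dimension at most $10\cdot2^{k'+4r\rho n}$.

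\emph{Step 5: Counting.}
Describe message $i$ by $\nu$ and by the projection of $g_i$ on this space, the latter to accuracy $1/n$. This takes at most $2^{k+(4r+3)\rho n}<\log N$ bits. Two messages $i\ne j$ therefore have the same description. Put $g=g_i-g_j$. By the Cauchy--Schwarz inequality,
\[
\|(g\nu)T\|_1^2\le\langle g,Gg\rangle\le4n^{-2}+2^{3-\rho n}=o(1).
\]
Consequently,
\[
\alpha\le(g_i\nu)T(\mc D_i^c)+(g_j\nu)T(\mc D_i)+o(1)\le2\lambda+o(1).
\]
This contradicts $\lambda=\alpha/3$, and completes the proofs of Proposition~\ref{prop} and Theorem~\ref{thm:cap}.
\end{proof}

\section{Proof of Corollary \ref{cor}}\label{sec:cor}
Clearly $C_{CCR}\le C_{SCR}$. A statewise protocol is an ordinary CR protocol in each state, so $C_{SCR}\le\overline C$ by \cite{AC}. Giving each state its own fraction $1/|\mc S|$ of the block and of the message shows $C_{SCR}\ge\overline C/|\mc S|$.

In the example, write $X_s$ for bit $s$. Since $I(U;Y_s)=(1-p)I(U;X_s)$, we have $\overline C(R)\le R/p$. An erased version of $X_s$ attains this value.

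Shearer's inequality gives $I(K;Y_s^n)\le(1-p)I(K;X_s^n)$ for every function $K$ of $X^n$. Apply this to $K=(K_s,M)$ in a sequence of protocols with vanishing error. By Fano's inequality,
\[
H(K_s)\le nR+\frac{1-p}p\,I(K_s,M;X_s^n|Y_s^n)+o(n)\le nR+\frac{1-p}p\,I(M;X_s^n)+o(n).
\]
The $X_s^n$ are independent, so $I(M;X_s^n)\le nR/m$ for some $s$. This proves the upper bound on $C_{SCR}$. To attain it, send for each $s$ a full-rank linear hash of $nR/m$ bits, computed from slightly fewer than $nR/(mp)$ bits of $X_s^n$. Let $K_s$ consist of these source bits and the other $m-1$ hashes.

Finally, a single $K$ that serves all states satisfies $H(K)\le nR+(1-p)I(K;X_s^n)+o(n)$ for every $s$. Averaging over $s$ and using $\sum_sI(K;X_s^n)\le H(K)$ gives the bound on $C_{CCR}$.

\section{Conclusion}\label{sec:concl}
For a finite compound source and a one-way noiseless link, the identification capacity at vanishing error equals the statewise CR capacity. It can be far larger than the compound CR capacity. The upper bound of \cite{EWDB} estimates it within the factor $|\mc S|$, but with five states no algorithm estimates it within an additive constant. We have not determined whether it is computable with two, three or four states.

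\appendices
\section{Proof of Lemma \ref{lem:perm}}\label{app:perm}
Put $N=nd$ and regard $A^n,B^n$ as $A,B\in\{\pm1\}^N$. Here $o(1)$ tends to zero with $\delta$, uniformly in $N$, and $o(N)=N\,o(1)$. Let $\tilde A,\tilde B$ be obtained by fresh independent flips of probability $1/4$. Let $S,T$ be fresh independent random sets of positions, with inclusion probabilities $s,t$. Define
\[
U'=(U,S,T,\tilde A_S,\tilde B_T),\qquad
\Delta(s,t)=s+t-\frac1NH(\tilde A_S,\tilde B_T|U,S,T).
\]
Differentiating the probabilities of $S$ and $T$ gives
\begin{align*}
N(1-s)\Delta_s&=\E\sum_{i\notin S}\big(1-H_{U'}(\tilde A_i)\big),\\
N(1-s)^2\Delta_{ss}&=\E\sum_{i,i'\notin S,\ i\ne i'}I_{U'}(\tilde A_i;\tilde A_{i'}),\\
N(1-s)(1-t)\Delta_{st}&=\E\sum_{i\notin S,\ j\notin T}I_{U'}(\tilde A_i;\tilde B_j).
\end{align*}
The subscript $U'$ refers to the conditional law given the value of $U'$. The analogous formulas hold for $t$. In particular, $\Delta$ is convex in each variable.

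We have $H(A|U),H(B|U)\ge N-o(N)$, so $\Delta(1,0)$ and $\Delta(0,1)$ are $o(1)$. Also
\[
H(B|\tilde A,U)\ge H(A|\tilde A,U)-H(A|B,U)\ge Nh(1/4)-o(N).
\]
Mrs.\ Gerber's lemma \cite{WZ} states that flips of probability $1/4$ raise a conditional entropy $Nh(x)$, $x\le1/2$, to at least $Nh(1/4+x/2)$. Hence $\Delta(1,1)\le\kappa+o(1)$.

The function $\kappa st-\Delta$ is concave in each variable and at least $-o(1)$ at the four corners. It is therefore at least $-o(1)$ everywhere. By the constraint on the first channel, it is at most $o(1)$ at $(1/2,1/2)$. A concave function on $[0,1]$ with lower bound $-x$ and midpoint value at most $y$ is at most $2y+x$. Applying this twice gives
\[
\Delta(s,t)=\kappa st+o(1)\quad\text{uniformly on }[0,1]^2 .
\]

Draw $(s,t)$ uniformly from $[\rho,2\rho]^2$. For fixed $\rho$, convexity gives $\Delta_s=\kappa t+o(1)$ and $\Delta_t=\kappa s+o(1)$ on this square. The averages of $\Delta_{ss}$ and $\Delta_{tt}$ are thus $o(1)$, and that of $\Delta_{st}$ is $\kappa+o(1)$. Let $\rho$ tend to zero slowly enough with $\delta$. Then $I(U';A)\le\delta n+4\rho N=o(N)$.

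Given $U'$, consider only positions outside $S$ for $A$ and outside $T$ for $B$. Let $m_i,m'_j$ be the means, $\Sigma,\Sigma'$ the two covariance matrices, and $c_{ij}$ the covariance of $A_i$ and $B_j$. The derivative formulas and Pinsker's inequality give
\begin{gather}
\E\Big[\sum_im_i^2+\sum_jm_j'^2+\sum_{i\ne i'}\Sigma_{ii'}^2+\sum_{j\ne j'}\Sigma_{jj'}'^2\Big]=o(N),\label{eq:off}\\
\E\sum_{i,j}I_{U'}(\tilde A_i;\tilde B_j)=\kappa N+o(N).\label{eq:cross}
\end{gather}
The joint covariance matrix is positive semidefinite, so $\sum c_{ij}^2\le\|\Sigma\|_F\|\Sigma'\|_F$. Apply this also after multiplying $A_i$ by $|m_i|^{1/2}$, or $B_j$ by $|m'_j|^{1/2}$. With \eqref{eq:off}, we obtain
\begin{equation}\label{eq:hs}
\E\sum_{i,j}c_{ij}^2\le N+o(N),\qquad \E\sum_{i,j}(|m_i|+|m'_j|)c_{ij}^2=o(N).
\end{equation}

For a pair with parameters $m,m',c$, the density of the law of $(\tilde A_i,\tilde B_j)$ with respect to the product of its marginals is
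\[
1+\frac{xyc}{(2+xm)(2+ym')},\qquad x,y\in\{\pm1\}.
\]
The fraction has modulus at most $1/3$, because $c^2\le(1-m^2)(1-m'^2)$. Expanding the logarithm shows that the mutual information differs from its value at $m=m'=0$ by at most $C(|m|+|m'|)c^2$, for an absolute constant $C$. That value is $1-h(1/2-c/8)$. It is a power series in $c^2$ with positive coefficients and no constant term, and it equals $\kappa$ at $c=1$. Hence, for an absolute $\kappa'>0$,
\[
I_{U'}(\tilde A_i;\tilde B_j)\le\kappa c_{ij}^2-\kappa'c_{ij}^2(1-c_{ij}^2)+C(|m_i|+|m'_j|)c_{ij}^2 .
\]
Together with \eqref{eq:cross} and \eqref{eq:hs}, this gives $\E\sum c_{ij}^2=N+o(N)$ and $\E\sum c_{ij}^2(1-c_{ij}^2)=o(N)$.

For a suitable $\xi=o(1)$, the expected number of pairs with $|c_{ij}|\ge1-\xi$ is therefore at least $N-o(N)$. Two such pairs sharing an index produce an off-diagonal entry of modulus at least $1/2$ in $\Sigma$ or $\Sigma'$. By \eqref{eq:off}, only $o(N)$ rows and columns are involved in such entries, in expectation. The matrix inequality above, restricted to these rows or columns, shows that they contain $o(N)$ of the pairs. The remaining pairs form a matching of expected size $N-o(N)$.

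Since $|m_im'_j|\le1-|c_{ij}|$, each matched pair satisfies $\PP[B_j\ne\operatorname{sgn}(c_{ij})A_i\mid U']\le\xi$. Extending the matching to a signed permutation proves the lemma.

\section{Proof of Lemma \ref{lem:dec}}\label{app:dec}
In this appendix information is measured in nats. Identify the letters of $\mc Z$ with the standard basis vectors. A string is then a vector $z\in\mathbb R^m$ with $m=n|\mc Z|$ and $|z|^2=n$. We will choose $t\in(0,1)$ small and then $\gamma\in(0,1)$ small. Constants may depend on $\mc Z,t,\gamma$, but not on $n$ or on the law of $(X,Z)$.

Steps 1--4 extract one piece from an arbitrary distribution $p\le P_Z/t$. Step 5 repeats the extraction.

\emph{Step 1: A regular density.}
Let $p_t$ be the density of $p$ convolved with $\mc N(0,tI)$. Write $p_t(a)=\exp(\psi(a)-|a|^2/(2t))$. The function $\psi$ is smooth and convex, with $|\nabla\psi|\le\sqrt n/t$. Its Moreau envelope is
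\[
\psi_\varepsilon(a)=\min_b\Big\{\psi(b)+\frac{|a-b|^2}{2\varepsilon}\Big\}
=\sup_w\Big\{\langle w,a\rangle-\psi^*(w)-\frac\varepsilon2|w|^2\Big\}.
\]
It is smooth and convex, and
\[
0\preceq\nabla^2\psi_\varepsilon\preceq I/\varepsilon,\qquad|\nabla\psi_\varepsilon|\le\sqrt n/t,\qquad
0\le r_\varepsilon:=\frac{\psi-\psi_\varepsilon}\varepsilon\le\frac n{2t^2}.
\]
The second formula for $\psi_\varepsilon$ shows that it is convex in $\varepsilon$. Thus $\chi=2\psi_\varepsilon-\psi_{2\varepsilon}$ satisfies
\[
0\le\psi-\chi=2\varepsilon(r_\varepsilon-r_{2\varepsilon}).
\]
The differences telescope over $\varepsilon=2^{-j}$, $1\le j\le\lceil1/(\gamma t^2)\rceil$. For one of these values, $\int(\psi-\chi)p_t\le\gamma\varepsilon n$. Fix it, put $F(a)=|a|^2/(2t)-\chi(a)$, and let $\pi$ be the probability density proportional to $e^{-F}$. By Jensen's inequality, $\int e^{-F}\ge e^{-\gamma\varepsilon n}$. Therefore
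\begin{equation}\label{eq:reg}
\pi\le e^{\gamma\varepsilon n}p_t,\qquad-\frac2\varepsilon I\preceq\nabla^2F\preceq\Big(\frac1t+\frac1\varepsilon\Big)I .
\end{equation}
The essential point is that the loss $\gamma\varepsilon$ is small compared with the smoothness scale $\varepsilon$.

Let $A\sim\pi$. Draw $Z$ from the posterior given $A$ for the prior $p$ and noise $\mc N(0,tI)$. Then draw $X$ from $P_{X|Z}$. Call the resulting law $Q$. By \eqref{eq:reg}, the law of $(Z,A-Z)$ is at most $e^{\gamma\varepsilon n}$ times $p\otimes\mc N(0,tI)$. The entropy inequality for the function $|A-Z|^2/(4t)$ gives the second of the bounds
\begin{equation}\label{eq:QZ}
Q_Z\le e^{\gamma n}p,\qquad\E|A-Z|^2\le6tm .
\end{equation}

\emph{Step 2: The label.}
Consider the stationary Langevin diffusion
\[
dA_\tau=-\nabla F(A_\tau)\,d\tau+\sqrt2\,dB_\tau,\qquad A_0\sim\pi .
\]
Given $A_0=a$, the process $A_\tau-(1-\tau)a$ runs from $0$ to $A_1$ on $[0,1]$. Its drift differs from the Ornstein--Uhlenbeck drift $x\mapsto-x/t$ by at most $(1+1/t)|a|+3\sqrt n/t$. Girsanov's formula and \eqref{eq:QZ} give $I(A_0;A_1)\le C_1n$.

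Let $\pi_\tau^a$ be the density of $A_\tau$ given $A_0=a$. By de Bruijn's identity \cite{BGL}, the rate of decrease of $I(A_0;A_\tau)$ is
\[
\mc J(\tau)=\E\big|\nabla\ln(\pi_\tau^{A_0}/\pi)(A_\tau)\big|^2 .
\]
Choose $\tau\in[1,2+C_1/\gamma]$ with $\mc J(\tau)\le\gamma n$. Set $U=A_0$ and $A=A_\tau$, and extend $Q$ so that $U-A-Z-X$.

Put $\sigma=\varepsilon/4$, and let $A'$ be $A$ plus independent $\mc N(0,\sigma I)$ noise. By \eqref{eq:reg}, the conditional law of $A$ given $A'$ is $1/(2\sigma)$-strongly log-concave. By the Bakry--\'Emery criterion \cite{BGL}, relative entropy with respect to it is at most $\sigma$ times relative Fisher information. Hence
\begin{equation}\label{eq:stable}
I(U;A)-I(U;A')=I(U;A|A')\le\sigma\gamma n .
\end{equation}

\emph{Step 3: The label says little about $Z$ given $X$.}
Extend the original law $P_{XZ}$ by obtaining $A$ from $Z$, and $A'$ from $A$, through independent Gaussian noises of variances $t$ and $\sigma$. For a list $S$ of variables, write $\mc D(S)=\E D(Q_{S|U}\|P_S)$. The relevant density ratio is
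\[
\frac{dQ_{XZA|U=u}}{dP_{XZA}}=\frac{\pi_\tau^u(a)}{\pi(a)}\cdot\frac{\pi(a)}{p_t(a)}\cdot\frac{p(z)}{P_Z(z)} .
\]
Thus $\mc D(X,Z,A)\le I(U;A)+4\sigma\gamma n+\ln(1/t)$. Also $\mc D(X,A')\ge I(U;A')$. Since $\sigma$ is bounded below by a constant, \eqref{eq:stable} gives, for large $n$,
\begin{equation}\label{eq:drop}
\mc D(X,Z,A)-\mc D(X,A')\le6\sigma\gamma n .
\end{equation}

A distribution on the unit ball, convolved with a Gaussian of variance in $[t,2]$, satisfies a logarithmic Sobolev inequality with a constant depending only on $t$ \cite{CCN}. That is, relative entropy is at most $c_t/2$ times relative Fisher information, for some $c_t\ge1$. The inequality tensorizes. It therefore holds for $P_{A|X=x}$, and continues to hold as we add noise of variance up to $\sigma$. When both arguments receive this noise, relative entropy decreases at half the relative Fisher information. Hence
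\[
\mc D(X,A')-\mc D(X)\le e^{-\sigma/c_t}\big(\mc D(X,A)-\mc D(X)\big)\le e^{-\sigma/c_t}\big(\mc D(X,Z,A)-\mc D(X)\big).
\]
Together with \eqref{eq:drop}, this gives
\begin{equation}\label{eq:label}
\E D(Q_{Z|X,U}\|P_{Z|X})\le\mc D(X,Z,A)-\mc D(X)\le12c_t\gamma n .
\end{equation}

\emph{Step 4: Each piece has a short description.}
The time $\tau$ and the Lipschitz constant of $\nabla F$ are bounded by constants, and $\E|\nabla F(A_0)|^2=O(n)$. By Gronwall's inequality, the Euler scheme with $k$ steps approximates $A$ with mean square error $O(n/k)$. Choose a constant $k$ for which this is at most $tn$.

Given $U=u$, the output of the scheme is a $\Lambda$-Lipschitz function of a standard Gaussian vector $\omega\in\mathbb R^{km}$, with $\Lambda$ constant. Project the output onto $[0,1]^m$. This increases neither $\Lambda$ nor the distance to $Z$. The Jacobian of the resulting map has squared Frobenius norm at most $\Lambda^2m$. Truncating its Hermite expansion at degree $d$ therefore causes mean square error at most $\Lambda^2m/d$. Choose a constant $d$ for which this is at most $tn$.

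At most $m(km+1)^d$ coefficients remain, all in $[-1,1]$. Round them to multiples of the reciprocal of this number. This causes mean square error at most one, and the rounded polynomial belongs to a fixed set of at most $2^{n^C}$ polynomials. Evaluate it at $\omega$ and round each letter to the nearest basis vector, obtaining $\hat Z$. A wrong letter requires squared distance at least $1/2$. By \eqref{eq:QZ},
\begin{equation}\label{eq:ham}
\E\dH(Z,\hat Z)\le C_0tn,
\end{equation}
where $C_0$ depends only on $\mc Z$. Given $U$, the law of $\hat Z$ belongs to a fixed set $\hat{\mc Q}_n$ of at most $2^{n^C}$ distributions.

\emph{Step 5: Exhausting $P_Z$.}
Put $w=e^{-\gamma n}$ and $p^{(0)}=P_Z$. As long as $(1-w)^j>t$, apply Steps 1--4 to $p^{(j)}$, obtaining $Q^{(j)}$, and set $p^{(j+1)}=(p^{(j)}-wQ_Z^{(j)})/(1-w)$. By \eqref{eq:QZ} this is a distribution. Also $p^{(j)}\le(1-w)^{-j}P_Z\le P_Z/t$ in each of these rounds. When we stop,
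\[
P_Z=\sum_{j<J}w(1-w)^jQ_Z^{(j)}+w_*p^{(J)},\qquad w_*=(1-w)^J\le t .
\]
Let $U$ now consist of the round and its label. Give the remainder a single label and any element of $\hat{\mc Q}_n$. Then $U-Z-X$, and $(X,Z)$ has its original law. The remainder contributes at most $w_*\ln(1/w_*)\le1$ to $I(U;Z|X)$. By \eqref{eq:label} and \eqref{eq:ham},
\[
I(U;Z|X)\le12c_t\gamma n+1,\qquad\E\dH(Z,\hat Z)\le xn,\quad x=(C_0+1)t .
\]

Let $N_x$ be the symmetric channel on $\mc Z$ with error probability $x$. Put $\mc Q_n=\{\hat qN_x^n:\hat q\in\hat{\mc Q}_n\}$, and let $q_u$ correspond to the law of $\hat Z$ given $U=u$. For $x\le1/2$, data processing gives
\[
\E D(P_{Z|U}\|q_U)\le\E\ln\frac1{N_x^n(Z|\hat Z)}\le n\big(h(x)+x\ln|\mc Z|\big).
\]
Choose $t$ so that this is at most $\rho n$, and then $\gamma$ so that $12c_t\gamma<\rho$. Finally replace $U$ by the index of $q_U$ in $\mc Q_n$. This makes it finite-valued and preserves both bounds, by data processing and convexity.

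\end{document}
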